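\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bins}{B^{\mathrm{ins}}}

\title{Asymptotics of Optimal Load Balancing\\ and the Price of Insensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher that does not see job sizes distributes a Poisson stream of jobs among $n$ processor sharing servers with finite buffers. The best insensitive policy has an explicit blocking probability, the same for all job-size distributions. We ask for the smallest blocking probability over all policies, including those that use the whole history and the attained service of each job.

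We answer this question at critical load, that is, when the spare capacity stays fixed as $n$ grows. The servers belong to finitely many types, with arbitrary speeds and buffers of size at least two. Job sizes have a bounded, continuous and positive hazard rate, and a finite moment of some order larger than two. The optimal blocking probability is then asymptotic to $\beta/n$, where $\beta$ is an explicit integral built from a control problem for a single server. The exponential distribution is the unique worst case. For identical servers with buffer $\theta$ and load one, $1/(\theta-1)\le\beta\le 1/(\theta+e-4)$ and both bounds are sharp. The best insensitive policy is then worse than the optimum by a factor of order $n^{1/(\theta+1)}$.

Light traffic leads to the opposite conclusion. For any fixed set of servers, as the arrival rate tends to zero, the insensitive policy asymptotically minimizes the worst-case blocking probability over job-size distributions.
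\end{abstract}

\section{Introduction}

Server farms commonly limit the number of jobs that a server may process at once. The limit guarantees a minimal speed to every accepted job, and the cost of this guarantee is that some jobs are lost. How many are lost depends on the dispatcher. To dimension a farm, or to judge a given policy, one would like to know the smallest blocking probability that a dispatcher can achieve.

For identical servers and exponential job sizes, join-the-shortest-queue (JSQ) is optimal \cite{Winston,HK}. For other distributions the attained service of a job carries information on its remaining size. The state of the control problem then has one continuous coordinate per job. Research has mostly gone around this difficulty in two ways.

The first is to restrict attention to insensitive policies, whose stationary distribution depends on job sizes only through their mean. Bonald, Jonckheere and Prouti\`ere \cite{BJP} found the best policy in this class. Jonckheere and Prabhu \cite{JP} obtained its asymptotics for $n$ identical servers with buffer $\theta$, and showed that its blocking probability at critical load has order $n^{-\theta/(\theta+1)}$. They left open how far this is from the optimum for a given job-size distribution. The choice of buffers for the same policy with unequal speeds is studied in \cite{BC}.

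The second is to analyze particular policies in a scaling limit. The relevant one here is the non-degenerate slowdown regime of Atar \cite{Atar}, where the spare capacity remains bounded. For identical exponential servers with infinite buffers, Gupta and Walton \cite{GW} derived the diffusion limit of JSQ in this regime. They observed that the idle servers form a fast $M/M/1$ queue whose mean determines the drift of the population. You \cite{You} recently proved stationary limits for a class of queue-length policies in the same model. For other job-size distributions, JSQ with processor sharing was found numerically to be nearly insensitive \cite{GHSW}. These works do not say what the best dispatcher can achieve with such distributions.

\subsection*{Contributions}

Our main result, Theorem~\ref{thm:main}, gives the exact asymptotics of the optimal blocking probability when the spare capacity is fixed. The optimum is taken over all size-unaware, non-anticipating policies. The theorem covers finitely many server types with buffers of size at least two, and all job-size distributions with a bounded, continuous, positive hazard rate and a finite moment of order larger than two. This includes the phase-type and lognormal distributions. To our knowledge, the limit was not known for any non-exponential distribution, nor for exponential sizes with unequal speeds.

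The job-size distribution enters the limit only through the solution of a problem for one server: how rarely can it become empty if its mean workload is prescribed? It follows that exponential sizes are strictly the hardest to dispatch, and that for identical servers no distribution in our class allows one to beat the pooled Erlang system. This settles the optimality gap of \cite{JP} at critical load for these distributions.

Theorem~\ref{thm:light} holds for every finite farm. It shows that, in light traffic, no dispatcher improves on the insensitive policy to leading order for all job-size distributions, even if it is told the distribution.

The proofs use several existing ideas. The fast idleness queue is that of \cite{GW}. Bounding a large control problem by a single-server relaxation goes back to Whittle \cite{Whittle}. Servers that request jobs according to a single-server policy appear in \cite{HXW}, and steering by simulated copies appears in \cite{HXCW}. The relaxations in those works give the cost at the scale $n$. Here the loss rate is of order one. The relaxation must therefore hold separately at each level of a workload that moves over a range of order $n$, and the policy must follow that workload while keeping a bounded mean number of servers idle.

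\section{Review of the insensitive benchmark}
\label{sec:review}

{\em Notation.} We write $e_i$ for the $i$th unit vector, $|x|=\sum_i x_i$ and $x^+=\max(x,0)$.

Consider $n$ processor sharing servers, initially empty. Server $i$ has speed $\mu_i$ and holds at most $\theta_i$ jobs. Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $S$ with distribution $G$ and mean $1$. The \emph{age} of a job is the amount of service it has received.

A \emph{policy} either rejects an arriving job or sends it immediately and irrevocably to a server that has room. It may depend on $G$, on independent randomization, and on the history $\F_t$ of arrivals, decisions and departures. It thus knows all ages, but not the sizes of unfinished jobs. With $L(t)$ the number of jobs lost in $[0,t]$, the optimal blocking probability is
\[
B^*(G)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac{\E L(T)}{\lambda T}.
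\]

The policy of \cite{BJP} chooses one of the free buffer places uniformly. Whatever $G$ is, the vector of queue lengths has the stationary distribution
\begin{equation}\label{eq:ins}
\pi(x)\ \propto\ \frac{|\theta-x|!}{\prod_i(\theta_i-x_i)!}\prod_i\Big(\frac{\lambda}{\mu_i}\Big)^{x_i},
\end{equation}
and the blocking probability $\Bins$ is the probability of the full state. For unit-speed servers with a common buffer $\theta$ and $\lambda=n+bn^{1/(\theta+1)}$, it is proved in \cite[Section 5.2]{JP} that
\begin{equation}\label{eq:JP}
n^{\theta/(\theta+1)}\Bins\longrightarrow\Big(\int_0^\infty e^{bu-u^{\theta+1}/(\theta+1)!}\,du\Big)^{-1}.
\end{equation}

Put $\xi=\max_i\theta_i/\mu_i$. Under every policy a job of size $S$ stays for a time at most $\xi S$. The jobs present are therefore among those of an infinite-server queue, and for $\psi\ge0$,
\begin{equation}\label{eq:dom}
\E\sum_{j\text{ present at }t}\psi(S_j)\le\lambda\xi\,\E[S\psi(S)].
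\end{equation}

\section{Model and preliminary results}
\label{sec:model}

Except in Section~\ref{sec:light}, we make the following two assumptions.

\medskip\noindent
{\bf (A)} The hazard rate $h$ of $G$ is continuous on $[0,\infty)$, positive on $(0,\infty)$ and bounded by a constant $\bar h$. Moreover $\E S^{2+\gamma}<\infty$ for some $\gamma>0$.

\medskip\noindent
{\bf (B)} There are $d$ types of servers. Type $k$ has $n_k$ servers, of speed $\mu_k$ and buffer $\theta_k\ge2$, with $\mu_1\ge\dots\ge\mu_d>0$. As $n\to\infty$, $n_k/n\to w_k>0$, and
\[
\lambda=\sum_k n_k\mu_k-a
\]
for a fixed $a\in\R$. The time unit is chosen so that $\sum_kw_k\mu_k=1$.

\medskip
We set $\mu_{d+1}=0$, $\bar\theta=\sum_kw_k\theta_k$, $\bar G=1-G$ and $\sigma=\E S^2/2$.

\subsection{A control problem for one server}

Consider one unit-speed processor sharing server with buffer $\theta\ge2$ and an unlimited supply of fresh jobs. A busy period starts with one fresh job. A \emph{rule} may add fresh jobs, possibly several at once, whenever the server is neither empty nor full. It sees the departures and may randomize, but it does not see the sizes.

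Let $\tau$ be the length of the busy period, $\nu$ the number of jobs used, and $V(t)$ the workload. We require $\E\tau<\infty$, and Wald's identity gives $\E\tau=\E\nu$. A rule is \emph{bounded} if $\nu$ is bounded. If job $j$ finds the work $V_j$ on arrival, then
\begin{equation}\label{eq:area}
\int_0^\tau V(t)\,dt=\sum_{j\le\nu}\big(S_j^2/2+S_jV_j\big).
\end{equation}
To a rule we associate the point
\[
(y,p)=\Big(\frac{\E\int_0^\tau V(t)\,dt}{\sigma\,\E\tau},\ \frac1{\E\tau}\Big).
\]
When busy periods follow one another without a break, $\sigma y$ is the mean workload and $p$ is the rate at which the server empties. Let $\mathcal R_\theta$ be the closure of the set of these points, and
\[
\iota_\theta(y)=\min\{p:(y,p)\in\mathcal R_\theta\},\qquad 1\le y\le\theta .
\]

\begin{lemma}\label{lem:one}
The set $\mathcal R_\theta$ is a convex subset of $[1,\theta]\times[0,1]$, and the points of bounded rules are dense in it. The function $\iota_\theta$ is continuous, convex and non-increasing, with $\iota_\theta(y)\le(2-y)^+$. Equality holds if $G$ is exponential. Otherwise the inequality is strict on $(1,2)$.
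\end{lemma}

\begin{proof}
A job is served at a speed in $[1/\theta,1]$, so it contributes between $S^2/2$ and $\theta S^2/2$ to $\int V$. Hence $1\le y\le\theta$ by Wald's identity. Choosing at random between two rules gives the segment between their points. Stopping a rule after $N$ jobs gives a bounded rule, whose point converges to the original one by monotone convergence.

The rule that adds nothing gives $(1,1)$. For $2\le j\le\theta$, keep exactly $j$ jobs in the server until $N$ jobs have been used. Then $p=1/N$, and all but at most $j$ jobs are served at speed $1/j$ throughout. Since $\E\max_{i\le N}S_i^2=o(N)$, we get $(j,0)\in\mathcal R_\theta$. The general properties of $\iota_\theta$ follow.

If $G$ is exponential, the mean workload is the mean number of jobs, and the time spent with one job in a busy period has mean $1$. Thus $\E\int V\ge2\E\tau-1$, that is, $y\ge2-p$.

Otherwise $\varrho(u)=\E[S-u\mid S>u]$ is not constant. Its average under the probability density $\bar G$ is $\sigma$, so $\varrho(u)<\sigma$ for some $u$. Add a single job at time $u$ if the first job is still there. By \eqref{eq:area}, $y=1+(1-p)\varrho(u)/\sigma<2-p$. Convexity gives the strict inequality on $(1,2)$.
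\end{proof}

The next lemma applies this bound over a finite horizon and from a non-empty state.

\begin{lemma}\label{lem:horizon}
Fix $\eta\in\R$ and $K<\infty$, and let $\chi=\min_y(\iota_\theta(y)+\eta y)$. Let the server start with any jobs of ages at most $K$, and feed it in any size-unaware, non-anticipating way, idle periods being allowed. If it empties $A(T)$ times in $[0,T]$, then
\[
\E\Big[A(T)+\int_0^T\Big(\frac\eta\sigma V(t)-\chi\ind{V(t)>0}\Big)dt\Big]\ge-o(T),
\]
uniformly in the initial ages and the way of feeding.
\end{lemma}

\begin{proof}
Stop feeding at time $T$ and let the server drain. Departures have intensity at most $\bar h$, so the mean number of jobs fed is at most $\theta+\bar hT$. All sums below are therefore integrable. Give each busy period the cost $1+\int(\eta V/\sigma-\chi)\,dt$. By the definition of $\chi$, a busy period that starts with a fresh job has non-negative expected cost given the past.

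Let $v$ be the expected cost of the initial busy period, started from ages $u_1\ge\dots\ge u_l$. Consider the following rule. It adds job $j+1$ when job $j$ reaches age $u_j-u_{j+1}$, and waits until job $l$ has age $u_l$. If a departure occurs meanwhile, it adds nothing more. Otherwise it has produced the ages $u_1,\dots,u_l$, and it continues as in the given feeding. The second case has probability $q=\prod_j\bar G(u_j)\ge\bar G(K)^\theta>0$. Outside the continuation at most $\theta$ jobs are involved. So the expected cost of this rule is at most $c_0+qv$, where $c_0\ge0$ does not depend on the ages. This cost is non-negative, whence $v\ge-c_0\bar G(K)^{-\theta}$.

Finally, the cost incurred after $T$ is at most $1+|\eta|V(T)^2/(2\sigma)+|\chi|V(T)$. For every $x>0$, Wald's identity gives
\[
\E V(T)^2\le O(1)+\theta^2x^2+\theta(\theta+\bar hT)\,\E[S^2;S>x],
\]
where $O(1)$ accounts for the initial jobs. Hence $\E V(T)^2=o(T)$.
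\end{proof}

\subsection{A balance equation for the workload}

Let $c=\gamma/(2+2\gamma)$, and call a job \emph{giant} if its size exceeds $n^{1-c}$. By (A), $\E[S;S>n^{1-c}]=o(1/n)$. Let $W(t)$ be the remaining work of the non-giant jobs in the farm, and $Y=W/(n\sigma)$. Let $C(t)$ be the total speed of the idle servers. Given a horizon $T$, write $\langle X\rangle=T^{-1}\int_0^T\E X(t)\,dt$ and $\ell=\E L(T)/T$.

\begin{lemma}\label{lem:bar}
Let $\phi\in C^1(\R)$ have a compactly supported derivative. Uniformly over policies and over $T\ge n^2$,
\begin{equation}\label{eq:bar}
\frac1T\,\E\int_0^T\phi(Y)\,dL=\big\langle(C-a)\phi(Y)+\phi'(Y)\big\rangle+O(\ell/n)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Consider $\Phi(t)=n\sigma\int_0^{Y(t)}\phi$. By \eqref{eq:dom}, $\E|\Phi(T)|=O(n)$. Between arrivals $\Phi$ has derivative $-(\lambda+a-C-\Gamma)\phi(Y)$, where $\Gamma$ is the speed given to giant jobs. Again by \eqref{eq:dom}, $\E\Gamma=o(1)$. The size of an arriving job is independent of the decision taken on it. By Taylor's formula, an accepted job therefore increases $\Phi$ on average by $\phi(Y)+\phi'(Y)/n+o(1/n)$. The accepted jobs are the Poisson arrivals minus the lost jobs, and $\lambda/n\to1$. Taking expectations gives \eqref{eq:bar}.
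\end{proof}

\section{The optimal blocking probability at critical load}

For $p\in[0,\infty)^d$ define
\[
P_k(p)=\sum_{l\le k}w_l\mu_lp_l,\qquad
\Psi(p)=\sum_{k=1}^d(\mu_k-\mu_{k+1})\frac{P_k(p)}{1-P_k(p)},
\]
with $\Psi(p)=\infty$ if $P_d(p)\ge1$. The function $\Psi$ is convex, and strictly increasing in each coordinate where it is finite. It represents the mean idle capacity when servers of type $k$ empty at rate $\mu_kp_k$ and the fastest idle server is refilled first. Set
\begin{equation}\label{eq:J}
J(y)=\min\Big\{\Psi\big(\iota_{\theta_1}(y_1),\dots,\iota_{\theta_d}(y_d)\big):\ y_k\in[1,\theta_k],\ \sum_kw_ky_k=y\Big\}.
\end{equation}
By Lemma~\ref{lem:one}, $J$ is convex and lower semicontinuous on $[1,\bar\theta]$, finite for $y>1$, and zero at $\bar\theta$. It is thus non-increasing, and continuous with values in $[0,\infty]$. For identical servers, $J=\iota_\theta/(1-\iota_\theta)$.

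\begin{theorem}\label{thm:main}
Under {\rm(A)} and {\rm(B)},
\begin{equation}\label{eq:main}
\lim_{n\to\infty}nB^*(G)=\beta(G):=\left(\int_1^{\bar\theta}\exp\Big(\int_y^{\bar\theta}\big(a-J(u)\big)\,du\Big)\,dy\right)^{-1}.
\end{equation}
\end{theorem}

Both bounds come from \eqref{eq:bar} with the following test functions. For $x\in[1,\bar\theta)$ and a finite, continuous, non-increasing function $J_0$ on $[x,\bar\theta]$, let
\begin{equation}\label{eq:test}
\phi_0(y)=\beta_0\int_0^{y-x}\exp\Big(\int_{y-s}^y(a-J_0)\Big)ds,\qquad x\le y\le\bar\theta,
\end{equation}
where $\beta_0$ is chosen so that $\phi_0(\bar\theta)=1$. Then $\phi_0$ increases from $0$ to $1$, and
\begin{equation}\label{eq:ode}
(J_0-a)\phi_0+\phi_0'=\beta_0 .
\end{equation}

\subsection{The lower bound}

Take any policies whose blocking probabilities, multiplied by $n$, converge along a subsequence to $\beta'<\infty$. We show that $\beta'\ge\beta(G)$. Choose horizons $T_n\ge n^2$ so large that $\ell\le\beta'+o(1)$. With $\phi=1$, \eqref{eq:bar} shows that $\langle C\rangle$ is bounded.

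Let $I_k$ be the number of idle servers of types $1,\dots,k$, so that $C=\sum_k(\mu_k-\mu_{k+1})I_k$. Let $Y_k$ be the total workload of type $k$ divided by $n_k\sigma$. Let $R_k$ be the sum of $h(\text{age})$ over the jobs that are alone in a server of type $k$, divided by $n_k$. Servers of type $k$ then become idle with total intensity $n_k\mu_kR_k$.

Sample these variables and $Y$ at a uniform time in $[0,T_n]$. They are tight. The $Y_k$ are uniformly integrable, because jobs of size at most $K$ contribute a bounded amount and \eqref{eq:dom} controls the others. Pass to a subsequence that converges in law, and mark the limits with a star. Then $Y^*=\sum_kw_kY_k^*$ and $\E C^*<\infty$.

\begin{proposition}\label{prop:idle}
Almost surely $Y^*\in[1,\bar\theta]$ and $\E[C^*\mid Y^*]\ge J(Y^*)$.
\end{proposition}

\begin{proof}
\emph{Slow variation.} Let $\hat Y(t)=\E[Y(t)\mid\F_t]$. Given $\F_t$, the remaining sizes are independent. Jobs of size at most $K$ contribute $O(1/n)$ to the conditional variance of $Y$, and \eqref{eq:dom} controls the rest. So $\langle|Y-\hat Y|\rangle\to0$.

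For bounded $u$, the increment $W(t+u)-W(t)$ is the centered offered work, corrected by the lost work, by $au$, by $\int_t^{t+u}(C+\Gamma)$ and by $o(1)$. Hence
\begin{equation}\label{eq:slowY}
\langle|Y(\cdot+u)-\hat Y|\rangle\to0\quad\text{uniformly for bounded }u.
\end{equation}
In a time $u$, on average $O(nu)$ servers see an arrival or a departure, and ages move by at most $\mu_1u$. Since $h$ is bounded and continuous, and large ages are rare by \eqref{eq:dom},
\begin{equation}\label{eq:slowR}
\lim_{s\to0}\ \limsup_n\ \sup_{u\le s}\ \langle|R_k(\cdot+u)-R_k|\rangle=0.
\end{equation}
Below, $g$ denotes a Lipschitz function with values in $[0,1]$.

\emph{Short intervals.} On $[t,t+s]$, the number of jumps of $I_k$ from $j$ to $j+1$ exceeds the number of jumps back by at most one. Downward jumps have intensity at most $\lambda$. Therefore
\[
\E\Big[g(\hat Y(t),R(t))\int_t^{t+s}\Big(\ind{I_k=j}\sum_{l\le k}n_l\mu_lR_l-\lambda\ind{I_k=j+1}\Big)du\Big]\le1.
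\]
Divide by $ns$ and average over $t$. Let $n\to\infty$ and then $s\to0$, using \eqref{eq:slowY} and \eqref{eq:slowR}. We find that $q_j=\P(I_k^*=j\mid Y^*,R^*)$ satisfies $q_{j+1}\ge P_k(R^*)q_j$. Multiplying by $j+1$ and summing shows that $P_k(R^*)<1$ and that $\sum_jjq_j\ge P_k(R^*)/(1-P_k(R^*))$. Thus
\begin{equation}\label{eq:CPsi}
\E[C^*\mid Y^*,R^*]\ge\Psi(R^*).
\end{equation}

\emph{Long intervals.} Fix $k$ and $\eta$, and let $\chi=\min_y(\iota_{\theta_k}(y)+\eta y)$. We may draw the sizes of the jobs sent to each server from a separate independent sequence. Given $\F_t$, the rest of the farm then acts on a given server as independent randomization. So Lemma~\ref{lem:horizon}, with time multiplied by $\mu_k$, applies on $[t,t+T]$ to each server of type $k$ whose ages at $t$ are at most $K$.

By \eqref{eq:dom}, the mean fraction $f_K$ of the remaining servers tends to zero as $K\to\infty$, uniformly in $n$ and $t$. At any later time they contribute $O(xf_K+\E[S^2;S>x])$ to the mean of $Y_k$, for every $x$. Their contribution is therefore negligible as $K\to\infty$.

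Sum the inequalities over the servers, multiply by $g(\hat Y(t))/(n_k\mu_kT)$ and average over $t$. Let $n$, $T$ and $K$ tend to infinity in this order. The fraction of idle servers vanishes, so \eqref{eq:slowY} and uniform integrability give
\[
\E\big[g(Y^*)(R_k^*+\eta Y_k^*-\chi)\big]\ge0 .
\]
Put $y_k=\E[Y_k^*\mid Y^*]$ and $p_k=\E[R_k^*\mid Y^*]$. Almost surely $p_k+\eta y_k\ge\min_y(\iota_{\theta_k}(y)+\eta y)$ for all rational $\eta$. By convex duality, $y_k\in[1,\theta_k]$ and $p_k\ge\iota_{\theta_k}(y_k)$. Since $\sum_kw_ky_k=Y^*$, \eqref{eq:CPsi} and Jensen's inequality give $\E[C^*\mid Y^*]\ge\Psi(p)\ge J(Y^*)$.
\end{proof}

Now take $x=1$ and $J_0=\min(J,K)$ in \eqref{eq:test}. Extend $\phi_0+\eps$ to a $C^1$ function $\phi:\R\to[0,1+2\eps]$ with compactly supported derivative. By \eqref{eq:bar}, Fatou's lemma, Proposition~\ref{prop:idle} and \eqref{eq:ode},
\[
(1+2\eps)\beta'\ge\E\big[(J_0(Y^*)-a)\phi(Y^*)+\phi'(Y^*)\big]\ge\beta_0-|a|\eps .
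\]
Letting $\eps\to0$ and $K\to\infty$ proves $\liminf nB^*(G)\ge\beta(G)$.

\subsection{A policy that attains the bound}
\label{sec:policy}

Most servers will follow nearly optimal single-server rules. A small group, the reservoir, absorbs the short-term fluctuations of the input. Its occupancy tells the dispatcher when to change the rules.

\paragraph{Following a rule with delays.} In the farm, a job cannot be supplied at the instant a rule calls for it. Given a bounded rule, the dispatcher simulates a virtual server that obeys it, with the same speed and the same jobs as the real server. When the rule calls for a job, the simulation is frozen until the job is delivered, while the real server keeps working. When the real server empties, the simulation is discarded.

By induction over events, every job in the real server is also in the virtual one, and its real age is at least its virtual age. Indeed the real server shares its speed among no more jobs, and it is never frozen. It follows that the real server has room for each job called for. Also, a job has really left, and revealed its size, by the time it must leave the virtual server. The simulation thus uses only available information.

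Let each call start an exponential clock, of rate $\kappa$ times the speed of the server. We say that the server is \emph{armed} while the clock runs. Delivering the job when the clock rings defines a new bounded rule, which we call \emph{smoothed}. The $j$th job is called for strictly before the first $j-1$ are finished. So, as $\kappa\to\infty$, the same jobs are eventually delivered, and at times that converge to the original ones. By \eqref{eq:area} and dominated convergence, the points of smoothed rules are dense in $\mathcal R_\theta$.

\paragraph{Choice of the rules.} Fix $\eps\in(0,1)$ and set $J=0$ beyond $\bar\theta$. Take \eqref{eq:test} with $J_0=J$ and $x>1$ close to $1$. Extend it by $0$ on the left and by $1$ on the right. The left side of \eqref{eq:ode} remains at most $\beta_0$, because $\beta_0+a=\phi_0'(\bar\theta)\ge0$. Mollifying gives a non-decreasing $C^1$ function $\phi:\R\to[0,1]$, with compactly supported derivative, that vanishes on a neighborhood of $(-\infty,1]$ and satisfies
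\begin{equation}\label{eq:super}
(J-a)\phi+\phi'\le\beta(G)+\eps,\qquad\phi(\bar\theta)>1-\eps .
\end{equation}
Here $J\phi$ is read as $0$ where $\phi=0$.

Next take minimizers in \eqref{eq:J} along a fine grid, and approximate them by smoothed rules. This gives numbers $1<z_0<\dots<z_m\le\bar\theta$ and, for each $j$ and each type $k$, a smoothed rule $(j,k)$ with a point $(y_k(z_j),p_k(z_j))$, such that $\sum_kw_ky_k(z_j)=z_j$. Interpolate $y_k$ and $p_k$ linearly. Since $\Psi$ is convex and $J$ is continuous, we can arrange that
\begin{equation}\label{eq:grid}
\Psi(p(z))\le J(z)+\eps\quad\text{on }[z_0,z_m],
\end{equation}
that $\phi$ vanishes near $z_0$, and that $\phi(z_m)>1-\eps$.

\paragraph{The policy.} There are two further parameters, $\delta>0$ and $H^*>0$. In the rest of this subsection and in the appendix, $\mu=\mu_1$ and $\theta=\theta_1$.
\begin{enumerate}
\item The \emph{reservoir} consists of $r=\lfloor\delta n\rfloor$ servers of type $1$. Let $H(t)$ be its number of free places divided by $r$. The other servers are the \emph{main} servers. They are switched on one at a time, at times $1,2,\dots$
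\item A variable $Z\in[z_0,z_m]$ starts at $z_0$. It increases at speed $n^{-1/4}$ when $H\le H^*$, and decreases at that speed when $H>H^*$. It is held at an endpoint when pushed outwards.
\item When $Z=(1-u)z_j+uz_{j+1}$, the first fraction $u$ of the main servers of type $k$, rounded down, is assigned rule $(j+1,k)$. The others are assigned rule $(j,k)$. A server reads its assignment at the start of each busy period.
\item A main server that is on has a \emph{request} when it is idle, or when its clock has rung and the job has not yet been delivered. It has at most one request at a time.
\item Each arrival is independently \emph{marked} with probability $3\mu r/(4\lambda)$. An unmarked job serves a request if there is one. Idle servers come first, and among them the lowest type. All other jobs are offered to a shortest queue of the reservoir, and are lost if the reservoir is full.
\item From time $n^3$ all jobs are rejected until the farm is empty. The policy then starts afresh.
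\end{enumerate}

We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. In such statements, a term $o(1)$ is one that is w.o.p.\ smaller than any fixed constant. A bound on an intensity is allowed to fail on a set of times of expected Lebesgue measure $O(n^{-q})$ for every $q$. All intensities are $O(n)$, so w.o.p.\ no jump occurs in such a set.

\begin{proposition}\label{prop:track}
Let $\delta$ be small enough and $0<H_1\le1/(12\bar h)$. There is $H^*>0$ such that, w.o.p., the following hold on $[3n,n^3]$.
\begin{itemize}
\item[(a)] $|Y-Z|\le\theta\delta+o(1)$, and the main servers of type $k$ become idle with total intensity at most $n(w_k\mu_kp_k(Z)+o(1))$.
\item[(b)] If $Z>z_0$, then $H\le H_1$.
\item[(c)] If $Z<z_m$, then $H>0$.
\end{itemize}
\end{proposition}

The proof is in the appendix.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
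Fix $t\in[4n,n^3]$ and let $s=t-n^{1/8}$. On $[s,t]$ the variable $Z$ moves by $o(1)$. By (a), w.o.p.\ $|Y(t)-Z(s)|\le2\theta\delta$, and so $\phi(Y(t))\le\phi(Z(s)+2\theta\delta)$. For small $\delta$, the last quantity vanishes unless $Z(s)>z_0+\delta$. Condition on $\F_s$ and suppose that this inequality holds.

Write $P_k=P_k(p(Z(s)))$. By \eqref{eq:grid}, it is bounded away from $1$. On $[s,t]$, the number of idle main servers of types $1,\dots,k$ increases with intensity at most $n(P_k+\delta)$. When positive, it decreases at each unmarked arrival, hence at rate at least $n(1-\mu\delta)$.

A reservoir server with one job has a free place. By (b), the number of idle reservoir servers thus increases with intensity at most $\mu\bar hH_1r$. When positive, it decreases at each marked arrival, hence at rate at least $3\mu r/4$.

Each of these numbers is w.o.p.\ dominated by a stable $M/M/1$ queue with the stated rates, started at time $s$ with $n$ customers. The rates have order $n$ and $t-s\to\infty$, so the mean of that queue at time $t$ is its stationary mean up to $o(1)$. The dominating queues give a mean idle capacity of at most
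\[
\sum_k(\mu_k-\mu_{k+1})\frac{P_k+\delta}{1-\mu\delta-P_k-\delta}+2\mu\bar hH_1+o(1).
\]
For small $\delta$ and $H_1$, this is at most $J(Z(s))+2\eps$ by \eqref{eq:grid}. Uniform continuity now gives, for small $\delta$ and large $n$,
\[
\E[C(t)\phi(Y(t))]\le\E[J(Y(t))\phi(Y(t))]+3\eps .
\]

By (a) and (c), w.o.p.\ every loss in $[3n,n^3]$ occurs when $Y\ge z_m-2\theta\delta$, and then $\phi(Y)\ge1-\eps$. Apply \eqref{eq:bar} with $T=n^3$. The interval $[0,4n]$ contributes $O(1/n)$ to each side. With \eqref{eq:super} we obtain
\[
(1-\eps)\ell\le\beta(G)+4\eps+O(\ell/n)+o(1).
\]
By \eqref{eq:dom}, the draining period has mean $O(n)$ and costs $O(n^2)$ jobs on average. The renewal reward theorem bounds the long-run loss rate by $\ell+O(1/n)$. Since $\lambda/n\to1$ and $\eps$ is arbitrary, $\limsup nB^*(G)\le\beta(G)$.
\end{proof}

\subsection{Performance consequences}

\begin{corollary}\label{cor:bounds}
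Under {\rm(A)} and {\rm(B)},
\[
\frac{a}{e^{a(\bar\theta-1)}-1}\ \le\ \beta(G)\ \le\ \beta(\mathrm{Exp}),
\]
where the left side is $1/(\bar\theta-1)$ for $a=0$. The right inequality is strict unless $G$ is exponential. The left side is the limit of $\beta(G)$ for Erlang distributions as the number of phases tends to infinity.
\end{corollary}

\begin{proof}
Formula \eqref{eq:main} is increasing in $J$, and $J=0$ gives the left side. By Lemma~\ref{lem:one}, $J$ is largest for the exponential distribution. For $1<y<1+\min_kw_k$, every admissible vector in \eqref{eq:J} has a coordinate in $(1,2)$. So $J(y)$ is strictly smaller there for any other $G$.

For the last claim, fix $\eps<1/2$ and $N$. Add a job whenever the server holds a single job of age at least $1-\eps$, until $N$ jobs have been used. Erlang sizes tend to $1$ in $L^2$. By \eqref{eq:area}, the point of this rule tends to $(1+2\eps(1-1/N),1/N)$. Hence $J\to0$ locally uniformly on $(1,\bar\theta]$, and dominated convergence concludes.
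\end{proof}

For identical servers, the left side is the limit of $n$ times the blocking probability of the pooled $M/M/n/n\theta$ queue. For exponential sizes we have $J(y)=(2-y)^+/(y-1)$, which is the idleness function found for JSQ in \cite{GW}. Substituting it in \eqref{eq:main} and using \eqref{eq:JP} gives the following.

\begin{corollary}\label{cor:gap}
For $n$ unit-speed servers with buffer $\theta\ge2$, $\lambda=n$ and $G$ satisfying {\rm(A)},
\[
\frac1{\theta-1}\le\beta(G)\le\frac1{\theta+e-4},
\qquad
\frac{\Bins}{B^*(G)}\sim\frac{n^{1/(\theta+1)}}{\beta(G)\int_0^\infty e^{-u^{\theta+1}/(\theta+1)!}\,du}.
\]
\end{corollary}

\section{Light traffic}
\label{sec:light}

We return to the arbitrary finite farm of Section~\ref{sec:review}. Let
\[
\Theta=\sum_i\theta_i,\qquad\Lambda=\frac{\lambda^\Theta}{\Theta!}\prod_i\frac{\theta_i!}{\mu_i^{\theta_i}} .
\]

\begin{theorem}\label{thm:light}
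For all speeds, buffers and arrival rates,
\[
e^{-2\xi\lambda}\Lambda\ \le\ \sup_GB^*(G)\ \le\ \Bins\ \le\ \Lambda .
\]
The supremum may be taken over all distributions of mean $1$, or over hyperexponential ones only. In particular, for a fixed farm, $\sup_GB^*(G)\sim\Bins$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:ins}, $\Bins=\Lambda\pi(0)$, which gives the upper bounds.

For the lower bound, take $m>\xi\lambda$ and put $q=1-\xi\lambda/m$. Let a job have class $l\in\{1,\dots,m\}$ with probability $1/(ms_l)$, and then an exponential size of mean $s_l$. Here $s_{l+1}=\eps s_l$, and $s_1$ is chosen so that the probabilities sum to one. The mean size is $1$. The dispatcher does not see the classes.

Fix a policy. Let $X^l$ be the vector of the numbers of jobs of classes $1,\dots,l$ at the servers, with $X^0=0$. Below, $\P$ denotes long-run time averages of probabilities, along a sequence of horizons for which all the averages involved converge. Let $b$ be the corresponding fraction of jobs lost. The process $X^{l-1}$ jumps at rate $O(\eps/s_l)$, with a constant that does not depend on the policy.

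Jobs of class $l$ arrive at rate $\lambda/(ms_l)$, and each leaves at rate at least $1/(\xi s_l)$. Balancing the drift of $|X^l-X^{l-1}|\ind{X^{l-1}=x}$ bounds its mean by $(\xi\lambda/m)\P(X^{l-1}=x)+O(\eps)$. Hence
\begin{equation}\label{eq:stay}
\P(X^l=X^{l-1}=x)\ge q\,\P(X^{l-1}=x)-O(\eps).
\end{equation}

For $x_i<\theta_i$, let $A_{x,i}=\{X^{l-1}=x,\ X^l=x+e_i\}$. This event is left at rate at most
\[
\frac1{s_l}\Big(\frac{\mu_i}{x_i+1}+\frac\lambda m+O(\eps)\Big)\le\frac1{s_l}\Big(\frac{\mu_i}{q(x_i+1)}+O(\eps)\Big).
\]
One of the events $A_{x,i}$ is entered whenever a job of class $l$ is accepted on $\{X^l=X^{l-1}=x\}$. Let $b_l(x)$ be the fraction of all jobs that arrive on the latter event and are lost. The decision is independent of the class of the arriving job, so
\begin{equation}\label{eq:move}
\frac1q\sum_i\frac{\mu_i}{x_i+1}\P(A_{x,i})\ge\frac\lambda m\big(\P(X^l=X^{l-1}=x)-b_l(x)\big)-O(\eps).
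\end{equation}

Introduce the weights $\omega(x)=\prod_i\mu_i^{x_i-\theta_i}\theta_i!/x_i!$. They satisfy $\omega(x+e_i)=\omega(x)\mu_i/(x_i+1)$ and $\omega(x)\le\xi^{\Theta-|x|}$. Put $u_l(j)=\sum_{|x|=j}\omega(x)\P(X^l=x)$. From \eqref{eq:stay} and \eqref{eq:move}, $u_l(0)\ge qu_{l-1}(0)-O(\eps)$ and
\[
u_l(j+1)\ge q\,u_{l-1}(j+1)+\frac\lambda m\big(q^2u_{l-1}(j)-\xi^{\Theta-j}b\big)-O(\eps).
\]
The routing decisions have disappeared from this recursion. Also $u_m(\Theta)$ is the probability of the full state, which is at most $b$. Iterating gives
\[
b\ge\binom m\Theta q^{m+\Theta}\Big(\frac\lambda m\Big)^\Theta\omega(0)-b\sum_{j=1}^\Theta\binom mj\Big(\frac{\xi\lambda}m\Big)^j-O(\eps).
\]
The sum is at most $e^{\xi\lambda}-1$. Take the infimum over policies, then let $\eps\to0$ and $m\to\infty$. This yields $e^{\xi\lambda}\sup_GB^*(G)\ge e^{-\xi\lambda}\Lambda$.
\end{proof}

For identical unit-speed servers and $\lambda=n\rho$, the pooled $M/M/n/n\theta$ queue blocks with probability at most $\rho^{n\theta}n^n/n!$. Stirling's formula then gives the following contrast with Corollary~\ref{cor:bounds}.

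\begin{corollary}
Let $\theta\ge2$ and $0<2\theta\rho<\log(\theta!\,e^{\theta-1}\theta^{-\theta})$. The ratio of $\sup_GB^*(G)$ to the blocking probability of the pooled queue grows exponentially in $n$.
\end{corollary}

\section{Engineering insights and future work}

\subsubsection*{Performance planning}

The constant $\beta(G)$ decreases continuously from $\infty$ to $0$ as $a$ runs over $\R$. A blocking target of order $1/n$ can therefore be met with a bounded spare capacity, read from \eqref{eq:main}. By \eqref{eq:JP}, the insensitive policy misses such a target even with of the order of $n^{1/(\theta+1)}$ spare servers.

For a fixed distribution satisfying (A) and a well-dispatched large farm, dimensioning with the exponential formula is asymptotically conservative. It also wastes little. In Corollary~\ref{cor:gap}, the whole effect of the distribution is worth at most $3-e\approx0.28$ buffer places per server.

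\subsubsection*{Future research directions}

The policy of Section~\ref{sec:policy} was designed to identify the optimum. It uses memory and restarts, and it may reject a job while some server has room. Our convergence comes without a rate and is not claimed to be uniform in $G$. We leave open the following questions.
\begin{itemize}
\item Does a simple index policy, based on the ages, attain $\beta(G)$?
\item What replaces \eqref{eq:main} for bounded job sizes, which (A) excludes, or for infinite variance?
\item What is the exact exponential rate of $\sup_GB^*(G)$ at a fixed load below one?
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:track}}

All times lie in $[0,n^3]$. Bernstein's inequality, with a union bound over a time grid of mesh $1/n$, shows that the following hold w.o.p.
\begin{itemize}
\item[(P1)] A counting process with intensity $O(n)$ differs from its compensator by at most $n^{2/3}$ on every interval of length at most $\bar\theta n^{1/4}$.
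\item[(P2)] On every such interval, the total size of the non-giant arrivals is $\lambda$ times the length, up to $o(n)$.
\item[(P3)] Fix $K$. At any time $t$, consider the jobs of size $S>K$ that arrived during $[t-\xi S,t]$. There are at most $(\xi\E[S;S>K]+o(1))n$ of them, and at most $\sqrt n$ are giant. The total size of the non-giant ones is at most $(\xi\E[S^2;S>K]+o(1))n$.
\end{itemize}
Between neighboring grid points, job counts and non-giant workloads change by $o(n)$. An estimate on such quantities that holds w.o.p., uniformly in a fixed $t$, therefore holds for all $t$ simultaneously.

Let $M(z)=z-\delta y_1(z)$. We take $\delta<w_1$ so small that $M$ is increasing.

\subsection{The main servers}

Let $n_k'$ be the number of main servers of type $k$. Let $W_{\rm main}$ be the non-giant work in all main servers, and $Q$ the number of requests.

\begin{lemma}\label{lem:mainservers}
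Whatever $H^*$ is, w.o.p.\ $Q<\sqrt n$ on $[0,n^3]$, and the following hold after time $n$. The main servers of type $k$ empty with total intensity $n_k'\mu_kp_k(Z)+o(n)$. Their clocks ring with total intensity $n_k'\mu_k(1-p_k(Z))+o(n)$. Moreover $W_{\rm main}=n\sigma M(Z)+o(n)$.
\end{lemma}

\begin{proof}
Let $F$ be one of three bounded observables of a server:
\begin{itemize}
\item $h(\text{age})$ if it holds exactly one job, and $0$ otherwise;
\item $\kappa$ if it is armed, and $0$ otherwise;
\item the remaining work of its jobs of size at most $K_0$, for a fixed $K_0$.
\end{itemize}
Call a server \emph{isolated} if it repeats one smoothed rule and its requests are served at once. Such a server is regenerative. Its cycle length has a density, since it equals one of finitely many partial sums of sizes, divided by the speed. Hence $\E F$ converges to a stationary mean $\bar F$ \cite[Corollary VI.1.4]{Asm}. A cycle contains one emptying and $\nu-1$ rings, so the first two means are $p$ and $1-p$. The third tends to $\sigma y$ as $K_0\to\infty$.

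Let $\zeta$ be the first time at which $Q\ge\sqrt n$. We claim that, uniformly in $t$, w.o.p.\ on $\{t<\zeta\}$,
\begin{equation}\label{eq:claim}
\sum_i\big(F_i(t)-\bar F_i\big)=o(n).
\end{equation}
The sum is over the main servers that are on, and $\bar F_i$ refers to the rule assigned at time $t$.

Fix $\eps'>0$ and a large constant $T$. For $t\le2T$ at most $2T$ servers are on, so let $t>2T$. We first discard three groups of servers.
\begin{itemize}
\item Those switched on, or whose assignment changes, during $[t-2T,t]$. There are $O(Tn^{3/4})$ of them.
\item Those that hold a request for a total time above $n^{-1/4}$ in this window. On $\{t<\zeta\}$ there are at most $2Tn^{3/4}$ of them.
\item Among the rest, those that start no busy period in $[t-2T,t-T]$.
\end{itemize}
A server of the last group is in a single busy period throughout $[t-2T,t-T-1]$. Let $N$ bound the number of jobs used by our rules. The time during which this server holds only jobs of size at most $K$ is at most $NK/\mu_d$. If $T\ge2+2NK/\mu_d$, it therefore holds a larger job for a time at least $T/2$. Choosing $K$ large and then $T$, (P3) bounds the size of this group by $\eps'n$.

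For any main server $i$, let $t_i$ be the first start of a busy period in $[t-2T,t-T]$, if there is one. Give the server an independent sequence of packets, one for each busy period from $t_i$ on. A packet contains sizes, clock durations and the randomization of the rule. Let $F_i^0$ be the value at time $t$ for an isolated server that starts at $t_i$, with these packets and the rule read at $t_i$. For large $T$, its mean given $t_i$ and the rule is within $\eps'$ of the stationary mean.

Let $U_i$ be the indicator that this value can be changed by more than $\eps'$ by delaying the requests for a total time at most $n^{-1/4}$. Almost surely no clock of the isolated server rings exactly as it empties. Small delays then leave the jobs of each busy period unchanged, and move all event times and ages continuously. So $F$ is almost surely jointly continuous in the delays and the elapsed time, at zero delay and at any elapsed time that is not an event time. Event times after the first busy period have no atoms, because cycle lengths have a density. For large $T$, the first busy period lasts until time $T$ with probability less than $\eps'/2$. By compactness of $[T,2T]$, the conditional mean of $U_i$ is thus at most $\eps'$ for large $n$, uniformly in $t_i$.

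Now reveal all the packets of server $i$ at time $t_i$, in the order of these times. They are independent of $t_i$, of the rule read, and of everything revealed earlier. Subtracting conditional means from $F_i^0$ and $U_i$ therefore gives two sequences of at most $n$ bounded martingale differences. By Azuma's inequality, both sums are $o(n)$ w.o.p. For a server that was not discarded and has $U_i=0$, we have $|F_i(t)-F_i^0|\le\eps'$. The left side of \eqref{eq:claim} is thus $O(\eps'n)$, which proves the claim.

By \eqref{eq:claim} and Fubini's theorem, before $\zeta$ requests are created with intensity at most
\[
\sum_kn_k'\mu_k+o(n)\le\lambda-\tfrac78\mu r,
\]
apart from at most one per unit time due to switching on. When $Q>0$ they are served at rate $\lambda-\frac34\mu r$. Comparison with a stable $M/M/1$ queue shows that w.o.p.\ $Q$ does not reach $\sqrt n$ by time $n^3$. So \eqref{eq:claim} holds without restriction, which gives the two intensities. Letting $K_0\to\infty$ and using (P3) gives the workload.
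\end{proof}

\subsection{The reservoir}

Let $W_{\rm res}$ be the non-giant work in the reservoir, and define its deficit by $D=\theta\sigma-W_{\rm res}/r$. The dispatcher does not observe $D$. The next lemma shows that $H$ can stand in for it.

\begin{lemma}\label{lem:res}
W.o.p., $D\ge H^2/(2\theta)-o(1)$ on $[2n,n^3]$. For each $u>0$ there is $v(u)>0$, not depending on $H^*$, such that w.o.p.\ $D\ge u$ implies $H>v(u)$ on $[2n,n^3]$.
\end{lemma}

\begin{proof}
After time $n$, requests are created by rings and by emptyings. The only exception is the emptying of a server that already has a request, which has intensity $O(\sqrt n)$. By Lemma~\ref{lem:mainservers} and (P1), the main servers receive $(\lambda-\mu r)s+o(n)$ jobs in an interval of bounded length $s$. So $\mu rs+o(n)$ jobs are offered to the reservoir.

Taken in the order of offering, the sizes of these jobs are independent with law $G$. By a union bound, w.o.p.\ every block of at least $\sqrt n$ consecutive ones has an empirical distribution function within $o(1)$ of $G$.

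Fix $t$. A job offered at time $s_j\le t$ has \emph{nominal age} $b_j=\mu(t-s_j)/\theta$, the age it would reach in an always full server. On bounded ranges of $b$, the counting measure of the pairs $(b_j,S_j)$, divided by $r$, is thus weakly close to $\theta\,db\,G(dS)$ w.o.p. Call an offered job \emph{nominal} if $S_j>b_j$. Using (P3) for the large jobs, and ignoring the $o(n)$ giant ones, we obtain for fixed $x\ge0$
\begin{gather*}
\#\{\text{nominal}\}=\theta r+o(n),\qquad
\sum_{\text{nominal}}(S_j-b_j)=\theta\sigma r+o(n),\\
\#\{j:0<S_j-b_j\le x\}\le\theta xr+o(n).
\end{gather*}
A job present in the reservoir is nominal, and its age $u_j$ is at least $b_j$. Call the other nominal jobs \emph{missing}. Then
\begin{equation}\label{eq:missing}
rH=\#\{\text{missing}\}+o(n),\qquad
rD=\sum_{\text{missing}}(S_j-b_j)+\sum_{\text{present}}(u_j-b_j)+o(n).
\end{equation}
At least $(H-\theta x)r-o(n)$ missing jobs have $S_j-b_j>x$. Integrating over $0\le x\le H/\theta$ gives the first assertion.

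For the second, count the departures by time $t$ of reservoir jobs with $b_j\le K$ whose age at departure exceeds $b_j$. All these jobs are missing. The compensator of this count is at least the sum of $\int_{b_j}^{u_j}h$ over the present jobs with $b_j\le K$. By (A), $c_1=\min_{0\le b\le K}\int_b^{b+x}h$ is positive for $x>0$. By (P1), at most $rH/c_1+o(n)$ of these present jobs have $u_j-b_j>x$. So \eqref{eq:missing} and (P3) give
\[
D\le KH+\theta x+KH/c_1+\frac\xi\delta\,\E[S^2;S>K]+o(1).
\]
Choose $K$ large, then $x$ small, then $v(u)$ small.
\end{proof}

\subsection{Tracking the workload}

By Lemma~\ref{lem:mainservers}, w.o.p.\ on $[2n,n^3]$,
\begin{equation}\label{eq:balance}
W=n\sigma M(Z)+r(\theta\sigma-D)+o(n).
\end{equation}
Since $-o(1)\le D\le\theta\sigma$ and $1\le y_1\le\theta$, this gives $|Y-Z|\le\theta\delta+o(1)$. The rest of (a) is contained in Lemma~\ref{lem:mainservers}. Set
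\[
D_1=\frac{H_1^2}{8\theta},\qquad H^*=\min(v(D_1),H_1),\qquad D_2=\frac{(H^*)^2}{20\theta}.
\]
By Lemma~\ref{lem:res}, w.o.p.\ on $[2n,n^3]$,
\begin{align*}
D\le2D_1&\ \Rightarrow\ H\le H_1,& D\ge D_1&\ \Rightarrow\ H>H^*,\\
D\le5D_2&\ \Rightarrow\ H\le H^*,& D\ge D_2&\ \Rightarrow\ H>0 .
\end{align*}
We argue on the event where all these estimates hold, with $t\ge3n$. Note that the jumps of $D$ are $o(1)$.

\emph{Proof of (b).} Suppose that $Z(t)>z_0$ and $D(t)>2D_1$. Let $(s,t]$ be the longest interval in $[2n,t]$ ending at $t$ on which $D\ge D_1$. There $Z$ decreases at full speed, so $t-s\le\bar\theta n^{1/4}$. Hence $s>2n$ and $D(s)=D_1+o(1)$. No job is lost in the interval, so (P2) gives $W(t)\ge W(s)-o(n)$. But \eqref{eq:balance} gives $W(t)\le W(s)-rD_1+o(n)$. This contradiction shows that $D(t)\le2D_1$, and so $H(t)\le H_1$.

\emph{Proof of (c).} Suppose that $Z(t)<z_m$ and $D(t)<D_2$. Let $(s,t]$ be the longest interval in $[2n,t]$ ending at $t$ on which $D\le5D_2$. There $Z$ increases at full speed. As before, $t-s\le\bar\theta n^{1/4}$ and $D(s)=5D_2+o(1)$.

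The capacity wasted in $(s,t]$ by idle main servers, or spent on giant jobs, is $O(n^{3/4})$. Let $I_0$ be the number of idle reservoir servers, so that $I_0(s)\le rH(s)/\theta$. In $(s,t]$ it increases with intensity at most $\mu\bar hH^*r\le\mu r/12$. When positive, it decreases at rate at least $3\mu r/4$. By (P1),
\[
I_0(s+u)\le\big(I_0(s)-\tfrac23\mu ru\big)^++O(n^{2/3}),\qquad 0\le u\le t-s .
\]
Integrating, and using Lemma~\ref{lem:res} and $\theta\ge2$, the capacity wasted by the reservoir is at most
\[
\frac{3I_0(s)^2}{4r}+o(n)\le\frac{3rH(s)^2}{4\theta^2}+o(n)\le\frac34\,rD(s)+o(n).
\]
With (P2) we get $W(t)-W(s)\le\frac34rD(s)+o(n)$. On the other hand, \eqref{eq:balance} gives $W(t)-W(s)\ge r(D(s)-D(t))-o(n)$. Thus $D(t)\ge\frac54D_2-o(1)$, a contradiction. So $D(t)\ge D_2$ and $H(t)>0$. \qed

\end{document}
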